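# Mining Frequent Itemsets from Logarithmic-Size Samples with a Polynomial-Time Stopping Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a new stopping condition for approximating the Frequent Itemsets (FIs) of a dataset by progressive sampling. Like the condition of Riondato and Upfal (KDD'15), it is correct on every dataset, does not depend on the frequency threshold, and can be checked in polynomial time without mining the sample. Its bound on the Rademacher average refines theirs. On dense datasets of average transaction length $\ell$, their condition needs $\Omega(\ell/\varepsilon^2)$ transactions to reach accuracy $\varepsilon$. Ours stops after an expected $O((\log\ell+\log(1/\delta))/\varepsilon^2)$ transactions on every *porous* dataset, and we show that this is optimal. Porosity allows strong correlations: any large dataset becomes porous when each item occurrence is dropped with a small constant probability. The main tool is a semidefinite certificate that all long itemsets are rare. A slightly weaker certificate can be built in one scan of the sample.

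**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data mining

**Keywords:** Frequent Itemsets; Progressive Sampling; Rademacher Averages; Semidefinite Programming; Smoothed Analysis

## 1. INTRODUCTION

Frequent Itemsets mining asks for the sets of items that occur together in at least a fraction $\theta$ of the transactions of a dataset [1]. A progressive sampling algorithm approximates the answer by growing a random sample until the sample itself shows that all frequencies are estimated well. Riondato and Upfal [18, Thm. 4] obtained such a test from an upper bound on the empirical Rademacher average. Their test avoids mining by treating every subset of a long transaction as potentially frequent, so its sample size on dense data is linear in the transaction length. Monte-Carlo estimates [14] are much sharper, but they search the lattice of itemsets and have no polynomial bound on their running time. How early a computationally efficient test can stop is a question raised in [18, Sect. 6].

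**Contributions.** We show that a polynomial-time test can stop exponentially earlier. Let $\ell$ be the average transaction length.

1. We prove a bound on the Rademacher average that is at most the bound of [18] on every sample with at least three distinct items. It yields a stopping condition that is correct on all datasets (Thm. 2).
2. On a dataset with porosity $\sigma$ (Def. 2), the expected sample size is
$$O\!\left(\frac{\sigma^{-2}\ln(2\ell)+\ln(2/\delta)}{\varepsilon^2}\right),$$
and Thm. 3 gives a finer bound. The algorithm is told neither $\sigma$ nor $\ell$, nor whether the dataset is porous. The condition of [18] needs $\Omega(\ell/\varepsilon^2)$ transactions on dense datasets, porous or not (Lemma 8).
3. The test can be run in a single scan of the sample, at the price of replacing $\ln(2\ell)$ by $\ln(2\ell/\varepsilon)$ (Thm. 4).
4. Every sampling algorithm needs $\Omega((\sigma^{-1}\ln(1+\sigma\ell)+\ln(2/\delta))/\varepsilon^2)$ transactions on some porous dataset, even with unlimited time (Thm. 5). We match this bound for each fixed $\sigma$, and for all $\sigma$ at once when $\varepsilon$ is small. On arbitrary samples, the Rademacher average is hard to approximate within a polynomial factor (Thm. 6).

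**Outline.** Section 2 discusses earlier work, and Sect. 3 defines the problem and porosity. The algorithm is developed and analyzed in Sect. 4. Section 5 proves the lower bounds, and Sect. 6 lists open questions.

## 2. RELATED WORK

Sampling for FIs goes back to Toivonen [23]. The known fixed sample sizes are linear in the length of the longest transaction [4], in the d-index [17], or in the number of items [11]. On the dataset of all subsets of $d$ items, each of them is $\Omega(d/\varepsilon^2)$. The same is true of the progressive rule of [18], whose approach was later extended to sequences [21]. For fixed $\delta$, our rule uses $O(\varepsilon^{-2}\log d)$ transactions on this dataset. Pietracaprina et al. [15] obtain a logarithmic dependence on the number of items, but only for itemsets of bounded length.

MCRapper [14] estimates the Rademacher average by branch and bound. When its search is affordable, it can give smaller numerical bounds than ours. By Thm. 5, it cannot improve our worst-case sample size by more than a constant factor for fixed $\sigma$.

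It is folklore that few samples suffice when long itemsets are *known* to be rare. A stopping condition has to verify this from the sample. The same requirement defines testable learning [19], whose sample complexity is governed by Rademacher averages when computation is free [9]. Our random data model follows semi-random sources [20] and smoothed analysis [22].

A long frequent itemset is a large tile [8], that is, a biclique of the incidence graph. The work closest to our certificate is that of Buhai, Kothari, and Steurer [3], who refute unbalanced bicliques in random graphs through correlations, in order to recover planted cliques. Our program has free entries, like the Lovász function [13], and an entrywise perturbation, like the dual of the sparse PCA relaxation [6]. The robustness of semidefinite certificates to deletions was exploited by Feige and Krauthgamer [7]. The single-scan variant uses pessimistic estimators [16]. We know of no earlier use of such certificates to bound the Rademacher average of itemsets.

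## 3. DEFINITIONS AND PRELIMINARIES

A *dataset* $\mathcal D$ is a finite bag of *transactions*, which are subsets of a finite set $\mathcal I$ of *items*. An *itemset* is a non-empty set $A\subseteq\mathcal I$. Its *frequency* $f_{\mathcal D}(A)$ is the fraction of transactions that contain it. We write $\mathsf{FI}(\mathcal D,\mathcal I,\theta)$ for the itemsets of frequency at least $\theta$, together with their frequencies. The average transaction length is $\sum_a f_{\mathcal D}(a)$, and $\ell$ denotes the larger of this number and 1. A *sample* $\mathcal S=(\tau_1,\dots,\tau_n)$ consists of independent uniform draws from $\mathcal D$.

**Goal.** We seek the guarantee of [18].

**Definition 1.** *A random collection of itemsets with estimated frequencies is an $(\varepsilon,\delta)$-approximation of $\mathsf{FI}(\mathcal D,\mathcal I,\theta)$ if, with probability at least $1-\delta$, it contains every itemset of frequency at least $\theta$, it contains none of frequency below $\theta-\varepsilon$, and all its estimates are within $\varepsilon/2$ of the truth.*

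Let $\Delta(\mathcal S)=\max_A|f_{\mathcal S}(A)-f_{\mathcal D}(A)|$. If $\Delta(\mathcal S)\le\varepsilon/2$, then $\mathsf{FI}(\mathcal S,\mathcal I,\theta-\varepsilon/2)$ has the three properties for every $\theta$. Throughout, $\varepsilon,\delta\in(0,1)$, all hidden constants are absolute, and
$$\rho=\varepsilon/16 .$$

The next notion is used only to bound the sample size. Correctness never depends on it.

**Definition 2.** *Let $\sigma\in(0,1/2]$ and $\gamma\in[0,1]$. A dataset is $(\sigma,\gamma)$-porous if each transaction $\tau$ can be assigned a possibly random set $H\subseteq\mathcal I\setminus\tau$ of holes so that, for a uniformly drawn transaction,*
$$q_a:=\Pr(a\in H)\ge\sigma\ \text{ for all } a,\qquad \Pr(a,b\in H)\le(1+\gamma)q_aq_b\ \text{ for all } a\ne b .$$

Only the holes are constrained. All other absences may be correlated in any way. Porosity is preserved when $\sigma$ is decreased and when items are deleted from transactions. A little randomness is enough to produce it.

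**Lemma 1.** *Let $\sigma\in(0,1/2]$ and $\gamma,\kappa\in(0,1)$. Suppose that the entries of the $N\times|\mathcal I|$ incidence matrix of $\mathcal D$ are generated in a fixed order, and that each is 0 with probability at least $\sigma$ given the earlier ones. If $N\ge64\ln(|\mathcal I|^2/\kappa)/(\sigma\gamma)^2$, then $\mathcal D$ is $(\sigma/2,\gamma)$-porous with probability at least $1-\kappa$.*

*Proof.* Attach an independent uniform $U\in[0,1]$ to each entry, and set the entry to 0 exactly when $U$ is at most its conditional probability of being 0. Declare the entries with $U\le\sigma$ to be holes. Let $q_{ab}$ be the fraction of rows in which both $a$ and $b$ are holes. Then $Nq_a$ and $Nq_{ab}$ are binomial with success probabilities $\sigma$ and $\sigma^2$.

By the Chernoff bound, $q_a<(1-\gamma/8)\sigma$ has probability at most $e^{-N\sigma\gamma^2/128}$, and $q_{ab}>(1+\gamma/2)\sigma^2$ has probability at most $e^{-N\sigma^2\gamma^2/12}$. There are at most $|\mathcal I|^2$ such events, each of probability at most $\kappa/|\mathcal I|^2$. If none occurs, the claim follows from $(1+\gamma)(1-\gamma/8)^2\ge1+\gamma/2$. □

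The lemma covers any dataset obtained from an *arbitrary* one by dropping each item occurrence independently with probability $\sigma$. It also covers data drawn from mixtures of any number of product distributions, or from Bayesian networks of any structure, whenever the conditional item probabilities are at most $1-\sigma$.

## 4. A PROGRESSIVE SAMPLING ALGORITHM WITH LOGARITHMIC SAMPLE SIZE

At each iteration the algorithm enlarges the sample, certifies that long itemsets are rare in it, and turns the certificate into a bound on $\Delta(\mathcal S)$. The sample is mined once, when this bound reaches $\varepsilon/2$.

### 4.1 Rademacher averages

Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and define
$$X_A=\frac1n\sum_{j=1}^n\xi_j\,\mathbb 1[A\subseteq\tau_j],\qquad \mathcal R_{\mathcal S}=\mathbb E_\xi\max_AX_A .$$

**Theorem 1 (cf. [2, Thm. 3.2]).** *For fixed $n$, with probability at least $1-\delta$,*
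$$\Delta(\mathcal S)\le2\mathcal R_{\mathcal S}+\sqrt{2\ln(2/\delta)/n}.$$

*Proof.* We recall the argument because $\mathcal R_{\mathcal S}$ has no absolute value. By symmetrization, each of the two variables $\max_A\pm(f_{\mathcal S}(A)-f_{\mathcal D}(A))-2\mathcal R_{\mathcal S}$ has mean at most 0. Fix all signs except $\xi_j$, and let $M$ be the maximum of $nX_A$ with the $j$-th term omitted. The average of $\max_AnX_A$ over $\xi_j$ lies in $[M,M+1/2]$, whatever $\tau_j$ is. Replacing $\tau_j$ therefore changes either variable by at most $2/n$. McDiarmid's inequality bounds each of the two failure probabilities by $\delta/2$. □

We next restate the bound of [18]. List the items occurring in $\mathcal S$ as $a_1,\dots,a_p$, with sample frequencies $f_1\ge\dots\ge f_p$. The *rank* of a set of these items is the largest index in it. An itemset is *closed* if it occurs in $\mathcal S$ and equals the intersection of the transactions of $\mathcal S$ containing it.

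Fix $r$, and consider the $h$ transactions that contain $a_r$ and at least one of $a_1,\dots,a_{r-1}$. Let $k_1\le\dots\le k_h$ be the numbers of items among $a_1,\dots,a_{r-1}$ that they contain, and put
$$N_r=1+\sum_{j=1}^h2^{\min\{k_j,\,h-j\}} .$$
At most $N_r$ closed itemsets have rank $r$ [18, Lemma 4]. Indeed, take one other than $\{a_r\}$ that first occurs in the $j$-th of these transactions. It is determined by a subset of $k_j$ items, and also by the subset of the $h-j$ later transactions that contain it.

The stopping condition of [18] is
$$2\tilde w(s^*)+\sqrt{\frac{2\ln(2/\delta)}n}\le\frac\varepsilon2,\qquad \tilde w(s)=\frac1s\ln\sum_{r=1}^pN_r\,e^{s^2f_r/(2n)},\tag{1}$$
where $s^*>0$ is found by minimizing $\tilde w$.

Two losses occur in (1). Every itemset is charged the frequency of a single item, however long the itemset is. Moreover, one parameter $s$ serves all itemsets, so the many rare ones are treated like the few frequent ones. We address these losses in turn.

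### 4.2 Certifying that long itemsets are rare

**Definition 3.** *A number $\lambda\ge0$ is a length bound for $\mathcal S$ if $f_{\mathcal S}(A)\le\rho+\lambda/|A|$ for every itemset $A$.*

Let $J=\{a:f_{\mathcal S}(a)>\rho\}$ and $\ell_{\mathcal S}=\sum_{a\in J}f_{\mathcal S}(a)$. If $f_{\mathcal S}(A)>\rho$, then $A\subseteq J$ and $|A|f_{\mathcal S}(A)\le\ell_{\mathcal S}$. So $\ell_{\mathcal S}$ is always a length bound. The next lemma can give far smaller ones.

**Lemma 2.** *Suppose that $\lambda\ge0$, vectors $z_1,\dots,z_n\in\mathbb R^J$, and a symmetric matrix $Q$ satisfy*
$$z_{j,a}=1\ \ (a\in\tau_j\cap J),\qquad Q_{ab}\le\rho\ \ (a,b\in J),\qquad \frac1n\sum_{j=1}^nz_jz_j^{\top}\preceq\lambda\,\mathrm{Id}+Q.\tag{2}$$
*Then $\lambda$ is a length bound for $\mathcal S$.*

*Proof.* It suffices to consider $A\subseteq J$. Let $k=|A|$ and let $\mathbf 1_A$ be the indicator vector of $A$. If $A\subseteq\tau_j$, then $\mathbf 1_A^{\top}z_j=k$. Hence
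$$k^2f_{\mathcal S}(A)\le\frac1n\sum_j(\mathbf 1_A^{\top}z_j)^2\le\lambda k+\rho k^2.\qquad\square$$

The coordinates $z_{j,a}$ with $a\notin\tau_j$ are free. They can be used to cancel the correlations between items, which is why (2) remains useful on strongly correlated data.

### 4.3 Bounding the Rademacher average

For $x,u\ge0$, let $\psi(x,u)=0$ if $x\le u$. Otherwise let
$$\psi(x,u)=\min_{s>0}\ \frac1s\exp\!\left(\frac{s^2x}{2n}-su-1\right).$$
The minimizer is the positive root of $xs^2/n-us-1=0$, and $\psi$ is non-decreasing in $x$. Given $\lambda$, put $F_{r,k}=\min\{f_r,\rho+\lambda/k\}$ and
$$W_\lambda(u)=u+\sum_{r=1}^p\min\left\{N_r\,\psi(f_r,u),\ \sum_{k=1}^r\binom{r-1}{k-1}\psi(F_{r,k},u)\right\}.\tag{3}$$

**Lemma 3.** *Let $\lambda$ be a length bound for $\mathcal S$.*

1. *For every $u\ge0$ we have $\mathcal R_{\mathcal S}\le W_\lambda(u)$.*
2. *If $p\ge3$ and $s>0$, then $u_s=\tilde w(s)-1/s$ is non-negative and $W_\lambda(u_s)\le\tilde w(s)$.*

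*Proof.* An itemset that does not occur in $\mathcal S$ has $X_A=0$. Any other itemset occurs in the same transactions as some closed itemset. Using a device of Lai and Robbins [12], we get
$$\max_AX_A\le u+\sum_{A\text{ closed}}(X_A-u)_+ .$$
We have $X_A\le f_{\mathcal S}(A)$ and $\mathbb Ee^{sX_A}\le e^{s^2f_{\mathcal S}(A)/(2n)}$. Also $y_+\le e^{sy-1}/s$ for all real $y$ and $s>0$. Therefore $\mathbb E(X_A-u)_+\le\psi(f_{\mathcal S}(A),u)$.

A closed itemset of rank $r$ and size $k$ has frequency at most $F_{r,k}\le f_r$. There are at most $\binom{r-1}{k-1}$ of them, and at most $N_r$ over all sizes. This proves the first claim.

For the second, $s\tilde w(s)\ge\ln3>1$, so $u_s\ge0$. Using this same $s$ in every term gives
$$\sum_rN_r\psi(f_r,u_s)\le s^{-1}e^{-su_s-1}e^{s\tilde w(s)}=1/s.\qquad\square$$

The gain over $\tilde w$ is that the transaction length now enters only through a logarithm.

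**Lemma 4.** *Let $\lambda\le\lambda'$ and $\ell_{\mathcal S}\le L$, with $\lambda',L>0$, and put $\Lambda=\lambda'\ln(1+L/\lambda')$. If $n\ge2\Lambda/\rho^2$, then*
$$W_\lambda(2\rho)\le2\rho+\frac1{2en\rho}.$$

*Proof.* Let $u=2\rho$, and use the second argument of each minimum in (3). Only pairs with $F_{r,k}>2\rho$ contribute. For such a pair $f_r>\rho$, so $rf_r\le L$. Also $\lambda/k>\rho$, so $F_{r,k}\le2\lambda'/k$. Averaging the two resulting lower bounds on $1/F_{r,k}$ gives
$$\frac1{F_{r,k}}\ge\frac r{2L}+\frac k{4\lambda'} .$$
Let $y=e^{-\Lambda/\lambda'}=\lambda'/(\lambda'+L)$. Since $\ln(1+t)\ge t/(1+t)$, we have $y\le\Lambda/L$. Choose $s=nu/F_{r,k}$ in the definition of $\psi$. As $F_{r,k}\le1$ and $nu^2/2\ge4\Lambda$,
$$\psi(F_{r,k},u)\le\frac{e^{-nu^2/(2F_{r,k})}}{enu}\le\frac{e^{-2\Lambda r/L-\Lambda k/\lambda'}}{enu}\le\frac{e^{-2yr}y^k}{enu}.$$
Finally,
$$\sum_{r\ge1}e^{-2yr}\sum_{k=1}^r\binom{r-1}{k-1}y^k=\sum_{r\ge1}e^{-2yr}\,y(1+y)^{r-1}\le\frac y{e^y-1}\le1.\qquad\square$$

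**Theorem 2 (Stopping condition).** *Fix sample sizes $n_1<n_2<\cdots$ and positive numbers $\delta_i$ with $\sum_i\delta_i\le\delta$. For the sample $\mathcal S_i$ of size $n_i$, let $\lambda_i$ be any length bound and let $u_i\ge0$. Both may depend on the sample. Stop at the first $i$ for which*
$$2W_{\lambda_i}(u_i)+\sqrt{\frac{2\ln(2/\delta_i)}{n_i}}\le\frac\varepsilon2 .\tag{4}$$
*For every dataset, the probability of stopping with $\Delta(\mathcal S_i)>\varepsilon/2$ is at most $\delta$. Hence $\mathsf{FI}(\mathcal S_i,\mathcal I,\theta-\varepsilon/2)$ is an $(\varepsilon,\delta)$-approximation of $\mathsf{FI}(\mathcal D,\mathcal I,\theta)$, simultaneously for all $\theta$.*

*Proof.* Apply Thm. 1 to each $\mathcal S_i$ with parameter $\delta_i$, take a union bound, and use Lemma 3. □

By Lemma 3, on a sample with $p\ge3$, condition (4) with $u_i=u_{s^*}$ holds whenever (1) holds with the same confidence parameter. The statement in [18] uses $\delta$ itself at every iteration. Its proof applies a fixed-size bound at a data-dependent index, so that argument also calls for a split of $\delta$. Our lower bound for (1) in Sect. 5 holds with or without the split.

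### 4.4 Computing the bound

By a Schur complement, minimizing $\lambda$ subject to (2) is a semidefinite program of size polynomial in $n$ and $|J|$. Add the constraint $\lambda\le|J|+2$. The feasible region is then polynomially bounded, because $\lambda\,\mathrm{Id}+Q$ is positive semidefinite with diagonal at most $|J|+3$. In the free variables, the region contains a ball of inverse polynomial radius around the point $z_j=\mathbf 1_{\tau_j\cap J}$, $Q=0$, $\lambda=|J|+1$. The ellipsoid method [10] therefore finds, in polynomial time, a feasible $\lambda$ within 1 of the optimum. Expression (3) has $O(p^2)$ explicit terms.

> **Algorithm 1.** Input: sampling access to $\mathcal D$, and $\theta,\varepsilon,\delta$.
>
> For $i=1,2,\dots$:
> 1. Extend the sample $\mathcal S$ to size $n_i=2^i\lceil\varepsilon^{-2}\rceil$, and set $\delta_i=2^{-i}\delta$.
> 2. Compute the $f_r$, the $N_r$, and $s^*$ as in [18].
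> 3. Let $\lambda$ be the smaller of $\ell_{\mathcal S}$ and the value found for (2).
> 4. If (4) holds with $u=2\rho$ or with $u=\max\{0,u_{s^*}\}$, return $\mathsf{FI}(\mathcal S,\mathcal I,\theta-\varepsilon/2)$. (If $p=0$, test only $u=2\rho$.)

### 4.5 Bounding the sample size

We first control the items that are frequent in the sample.

**Lemma 5.** *Let $\alpha\in(0,1)$. Except with probability $(16\ell/\alpha)e^{-\alpha n/24}$, every item with $f_{\mathcal S}(a)>\alpha$ satisfies $f_{\mathcal D}(a)\ge\alpha/8$ and $f_{\mathcal S}(a)\le2f_{\mathcal D}(a)$.*

*Proof.* The claim is trivial if $\alpha n<1$. At most $8\ell/\alpha$ items have $f_{\mathcal D}(a)\ge\alpha/8$. By the Chernoff bound, each has $f_{\mathcal S}(a)>2f_{\mathcal D}(a)$ with probability at most $e^{-\alpha n/24}$. An item with $f=f_{\mathcal D}(a)<\alpha/8$ has $f_{\mathcal S}(a)>\alpha$ with probability at most
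$$(ef/\alpha)^{\alpha n}=(8f/\alpha)^{\alpha n}(e/8)^{\alpha n}\le(8f/\alpha)e^{-\alpha n}.$$
These last bounds sum to at most $(8\ell/\alpha)e^{-\alpha n}$. □

The holes of a porous dataset supply a solution of (2). The algorithm never sees them, since it only needs a solution to exist.

**Lemma 6.** *Let $\mathcal D$ be $(\sigma,\rho/8)$-porous. Draw a transaction $\tau$ with its holes $H$, and put $z_a=1-\mathbb 1[a\in H]/q_a$. Then $z_a=1$ for $a\in\tau$, and*
$$|z_a|\le1/\sigma,\qquad\mathbb Ez_a^2\le1/\sigma,\qquad\mathbb Ez_az_b\le\rho/8\quad(a\ne b).$$
*Moreover, with $\beta=\sigma^2\rho/32$ and $Z=zz^{\top}-(2/\sigma)\mathrm{Id}$, we have $\mathbb Ee^{\beta Z_{ab}}\le e^{\beta\rho/4}$ for all $a,b$.*

*Proof.* The first claims follow from $H\cap\tau=\emptyset$, from $q_a\ge\sigma$, and from
$$\mathbb Ez_a^2=\frac1{q_a}-1,\qquad \mathbb Ez_az_b=\frac{\Pr(a,b\in H)}{q_aq_b}-1 .$$
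Since $z_a^2\le1+\mathbb 1[a\in H]/q_a^2$, for $a\ne b$ we have $\mathbb Ez_a^2z_b^2\le1+2/\sigma+2/\sigma^2\le4/\sigma^2$. Now $|\beta z_az_b|\le1$, and $e^x\le1+x+x^2$ on $[-1,1]$. Thus, for $a\ne b$,
$$\mathbb Ee^{\beta z_az_b}\le1+\beta\rho/8+4\beta^2/\sigma^2=1+\beta\rho/4 .$$
On the diagonal, $e^x\le1+2x$ on $[0,1]$ gives $\mathbb Ee^{\beta z_a^2}\le e^{2\beta/\sigma}$, so $\mathbb Ee^{\beta Z_{aa}}\le1$. □

Let $K=\{a:f_{\mathcal D}(a)\ge\rho/8\}$ and $m=8\ell/\rho$, so that $|K|\le m$.

**Lemma 7.** *Let $\mathcal D$ be $(\sigma,\rho/8)$-porous. The system (2), with $K$ in place of $J$, has a solution with $\lambda=3/\sigma$, except with probability*
$$\min\left\{m^2e^{-\sigma^2\rho^2n/43},\ m\,e^{-\sigma n/(6m)}\right\}.$$

*Proof.* Draw holes independently for each sampled transaction. Let $z_j\in\mathbb R^K$ be the vectors of Lemma 6, and let $G=\frac1n\sum_jz_jz_j^{\top}$. We give two choices of $Q$.

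First take $Q=G-(2/\sigma)\mathrm{Id}$. By Lemma 6 and Markov's inequality,
$$\Pr(Q_{ab}>\rho)\le e^{-3\beta\rho n/4}\le e^{-\sigma^2\rho^2n/43}.$$
A union bound over the entries gives the first estimate.

For the second we use the matrix Chernoff bound [24, Thm. 1.1]. It states that the average of $n$ independent positive semidefinite matrices of order at most $m$, each with mean $\mathrm{Id}$ and norm at most $R$, has an eigenvalue above 2 with probability at most $m(e/4)^{n/R}\le me^{-n/(3R)}$.

Let $\Sigma=\mathbb Ez_1z_1^{\top}$ and $V=\Sigma+\mathrm{Id}/\sigma$. The matrices $V^{-1/2}(z_jz_j^{\top}+\mathrm{Id}/\sigma)V^{-1/2}$ have mean $\mathrm{Id}$ and norm at most $m/\sigma+1\le2m/\sigma$. Hence, except with probability $me^{-\sigma n/(6m)}$,
$$G\preceq2\Sigma+\mathrm{Id}/\sigma\preceq(3/\sigma)\mathrm{Id}+Q,$$
where $Q$ is twice the off-diagonal part of $\Sigma$. The entries of this $Q$ are at most $\rho/4$. □

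We can now prove the main result.

**Theorem 3 (Sample size).** *On every dataset, Algorithm 1 returns an $(\varepsilon,\delta)$-approximation, each test takes time polynomial in the size of the sample, and the expected final sample size is $O((\ell+\ln(2/\delta))/\varepsilon^2)$. If $\mathcal D$ is $(\sigma,\varepsilon/128)$-porous, the expected final sample size is $O(n^*)$, where*
$$n^*=\frac{\sigma^{-1}\ln(1+\sigma\ell)+\ln(2/\delta)}{\varepsilon^2}+\min\left\{\ell,\frac1{\sigma\varepsilon}\right\}\frac{\ln(2\ell/\varepsilon)}{\sigma\varepsilon}.\tag{5}$$
*In particular, it is $O\big((\sigma^{-2}\ln(2\ell)+\ln(2/\delta))/\varepsilon^2\big)$.*

*Proof.* Correctness and running time follow from Thm. 2 and Sect. 4.4. Let $\bar n$ be the bound to be proved, either $(\ell+\ln(2/\delta))/\varepsilon^2$ or $n^*$. Since $\ln(1+\ell)\le\sigma^{-1}\ln(1+\sigma\ell)\le\ell$, in both cases $\bar n\ge(\ln(1+\ell)+\ln(2/\delta))/\varepsilon^2$.

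Consider a scheduled size $n=n_i$. On the event of Lemma 5 with $\alpha=\rho$, we have $J\subseteq K$ and $\lambda\le\ell_{\mathcal S}\le2\ell$. Lemma 4 then applies with $\lambda'=L=2\ell$, and $\Lambda\le2\ell$.

In the porous case, assume also the event of Lemma 7. Restricting its solution to $J$ shows that the algorithm finds $\lambda\le3/\sigma+1\le4/\sigma$. Lemma 4 then applies with $\lambda'=4/\sigma$ and $L=2\ell$, and $\Lambda\le(4/\sigma)\ln(1+\sigma\ell)$.

In either case, suppose that $n\rho^2\ge\max\{2\Lambda,\ln(2/\delta_i)\}$. At $u=2\rho$, the left side of (4) is at most
$$4\rho+\frac1{en\rho}+\sqrt2\,\rho\le8\rho=\frac\varepsilon2,$$
so the test succeeds. Since $\ln(2/\delta_i)\le\ln(2/\delta)+\ln(n\varepsilon^2)$, the supposition holds for all scheduled $n\ge C\bar n$, where $C$ is a large absolute constant.

Each exceptional probability has the form $Pe^{-n/T}$ with $P\ge1$ and $T\ln(eP)=O(\bar n)$. For Lemma 5,
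$$T\ln(eP)=O(\varepsilon^{-1}\ln(2\ell/\varepsilon))=O(\varepsilon^{-2}\ln(1+\ell)).$$
For Lemma 7, one of the two estimates gives the order of the second term of (5). After increasing $C$, the test at any scheduled size $n\ge C\bar n$ thus fails with probability at most $e^{-n/(C\bar n)}$. Let $n_{i_0}=O(\bar n)$ be the first such size. The sizes double, so the expected final size is at most
$$n_{i_0}+\sum_{i\ge i_0}2n_ie^{-n_i/(C\bar n)}=O(\bar n).$$

For the last statement, put $t=\sigma\varepsilon\ell$. The second term of (5) is at most
$$(\sigma\varepsilon)^{-2}\min\{t,1\}\ln(2\ell^2/t)\le(\sigma\varepsilon)^{-2}(1+\ln(2\ell^2)).\qquad\square$$

### 4.6 Single-scan variant

Condition (1) needs one scan of the sample once the item frequencies are known. We now compute a length bound during that same scan.

Call the first $n'=\lfloor\rho n/2\rfloor$ transactions the *pilot*. Let $J'$ be the set of items whose frequency in the pilot exceeds $\rho/16$, with $J'=\emptyset$ if $n'=0$. For each *guess* $g\in\{1/2,1/4,\dots\}$ with $g\ge1/n$, keep a symmetric matrix $Y$ indexed by $J'$, initially zero. Define
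$$\Phi(Y)=\sum_{a,b\in J'}e^{\beta Y_{ab}},\qquad\beta=g^2\rho/32 .$$
On reading a transaction $\tau$ after the pilot, consider the pairs $(z,M)$ with
$$z_a=1\ \ (a\in\tau\cap J'),\qquad M\succeq zz^{\top},\qquad|M_{ab}|\le g^{-2}\ \ (a,b\in J').\tag{6}$$
Choose one that minimizes $\Phi(Y+M-(2/g)\mathrm{Id})$ within a factor $1+1/n$, and add $M-(2/g)\mathrm{Id}$ to $Y$. This step minimizes the convex function $\ln\Phi$ over a compact convex set, which has the interior point $z=\mathbf 1_{\tau\cap J'}$, $M=zz^{\top}+\mathrm{Id}$. It takes time polynomial in $|J'|$ and $\log n$ [10]. The matrices hold $O(|J'|^2\log n)$ numbers in all.

A guess *succeeds* if $J\subseteq J'$ and all entries of its final matrix $Y$ are at most $\rho n/2$. The output is the minimum of $\ell_{\mathcal S}$ and the values $2/g$ of the successful guesses.

**Theorem 4.** *The output is always a length bound. If it is used in step 3 of Algorithm 1, the expected final sample size on a $(\sigma,\varepsilon/128)$-porous dataset is*
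$$O\!\left(\frac{\sigma^{-2}\ln(2\ell/\varepsilon)+\ln(2/\delta)}{\varepsilon^2}\right).$$

*Proof.* Let $g$ succeed, and let $A\subseteq J$ have size $k$. Each chosen $M$ satisfies $\mathbf 1_A^{\top}M\mathbf 1_A\ge k^2\,\mathbb 1[A\subseteq\tau]$. These matrices sum to $Y+(2/g)(n-n')\mathrm{Id}$. So at most $\rho n/2+2n/(gk)$ transactions after the pilot contain $A$. The pilot adds at most $\rho n/2$, and hence $2/g$ is a length bound.

Now let $\bar n$ be the claimed bound and let $n\ge C\bar n$. Some guess $g$ lies in $(\sigma/2,\sigma]$, and $\mathcal D$ is $(g,\rho/8)$-porous. Condition on the pilot, which fixes $J'$. For each new transaction, the vector $z$ of Lemma 6 gives a pair $(z,zz^{\top})$ satisfying (6), and $z$ is independent of the current $Y$. By that lemma, one step multiplies $\Phi$ by at most $(1+1/n)e^{\beta\rho/4}$ in conditional expectation. At the end, $\mathbb E\Phi\le e|J'|^2e^{\beta\rho n/4}$. By Markov's inequality, some entry of $Y$ exceeds $\rho n/2$ with conditional probability at most $e|J'|^2e^{-g^2\rho^2n/128}$.

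Three further estimates control $J'$.

- By Lemma 5 applied to the pilot with $\alpha=\rho/16$, we have $|J'|\le128\ell/\rho$, except with probability $(256\ell/\rho)e^{-\rho n'/384}$.
- By the Chernoff bound, $K\subseteq J'$, except with probability $me^{-\rho n'/64}$.
- By Lemma 5 applied to $\mathcal S$, we have $J\subseteq K$ and $\ell_{\mathcal S}\le2\ell$, except with probability $(16\ell/\rho)e^{-\rho n/24}$.

Outside the four exceptional events, $g$ succeeds and the output is at most $4/\sigma$. Since $n'\ge\rho n/4$, each exceptional probability is at most $Pe^{-n/T}$ with $T\ln(eP)=O(\bar n)$. The proof ends as in Thm. 3. □

### 4.7 Top-$k$ Frequent Itemsets

Run either version with $\varepsilon/2$ in place of $\varepsilon$, so that $\Delta(\mathcal S)\le\varepsilon/4$ with probability at least $1-\delta$. The $k$-th largest frequencies $f^{(k)}_{\mathcal S}$ and $f^{(k)}_{\mathcal D}$ then differ by at most $\varepsilon/4$. As in [18, Thm. 5], mine the sample at threshold $f^{(k)}_{\mathcal S}-\varepsilon/2$. This returns every itemset of frequency at least $f^{(k)}_{\mathcal D}$ and none of frequency below $f^{(k)}_{\mathcal D}-\varepsilon$. Our sample sizes therefore carry over to top-$k$ mining, with $\varepsilon/256$ as the second porosity parameter.

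## 5. LOWER BOUNDS

### 5.1 The earlier stopping condition

**Lemma 8.** *Let $\varepsilon\le\mu\le1$ and $d=|\mathcal I|\ge4/\mu$. If a sample has average transaction length at least $\mu d$ and satisfies (1) for some $\delta\in(0,1)$, then $n\ge\mu^2d/\varepsilon^2$.*

*Proof.* Condition (1) forces $n\ge8\ln2/\varepsilon^2\ge4/\mu$. Let $t=\lfloor\mu d/2\rfloor$. Count the occurrences of an item in a transaction that also contains at least $t$ items of smaller index. There are $\sum_j(|\tau_j|-t)_+\ge n\mu d/2$ of them, so some item $a_r$ has $h'\ge\mu n/2$. The first of these $h'$ transactions in the order defining $N_r$ gives
$$\log_2N_r\ge\min\{t,h'-1\}\ge\mu\min\{n,d\}/4 .$$
Also $f_1\ge\mu$. For every $s$ we have $\tilde w(s)\ge(\ln N_r)/s$ and $\tilde w(s)\ge sf_1/(2n)$. Multiplying these and using (1),
$$\frac{\varepsilon^2}{16}\ge\tilde w(s^*)^2\ge\frac{\mu^2\ln2}8\cdot\frac{\min\{n,d\}}n .$$
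Since $\varepsilon\le\mu$, the minimum must be $d$, and the claim follows. □

Suppose that $\mathcal D$ is *dense*, meaning that $\ell\ge2\mu d$ for a constant $\mu$. By Hoeffding's inequality, all samples of size at least $\varepsilon^{-2}$ have average length at least $\mu d$, except with probability $\sum_{n\ge\varepsilon^{-2}}e^{-2\mu^2n}$. For small $\varepsilon$, condition (1) thus needs $\Omega(d/\varepsilon^2)$ transactions. If $\mathcal D$ is also porous, and $\sigma$ and $\delta$ are constant, Algorithm 1 needs $O(\varepsilon^{-2}\log d)$.

### 5.2 Arbitrary sampling algorithms

**Theorem 5.** *Let $\ell\ge256$, $\sigma\le1/2$, $\varepsilon\le1/40$, $\delta\le1/16$, and $\theta=1/4$. Suppose that an algorithm sees only uniformly sampled transactions, and returns an $(\varepsilon,\delta)$-approximation on every $(\sigma,0)$-porous dataset of average length at most $\ell$. On one such dataset, its expected sample size is*
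$$\Omega\!\left(\frac{\sigma^{-1}\ln(1+\sigma\ell)+\ln(2/\delta)}{\varepsilon^2}\right).$$

*Proof.* Let $k=\lfloor\min\{1/(2\sigma),\ell/256\}\rfloor$, $B=\lfloor\ell/k\rfloor\ge256$, and $q=1/(2k)\ge\sigma$. Fix a rational $\eta\in(16\varepsilon,20\varepsilon]$, so that $\eta\le1/2$. Take $k$ blocks of $B$ items each. A word $x\in[B]^k$ selects one item from each block, and these items form an itemset $A_x$.

In the dataset $\mathcal D_x$, items are absent independently, with probability $q(1+\eta)$ for the items of $A_x$ and $q$ for the others. The probabilities are rational, so finite datasets of a common size realize them. Each has average length at most $\ell$. Each is $(\sigma,0)$-porous, with all absent items as holes.

At most $2^kB^{k/2}$ words lie within Hamming distance $k/2$ of a given word. Greedy selection therefore yields a set $\mathcal C$ of at least $(\sqrt B/2)^k\ge B^{k/4}\ge4$ words with pairwise distances at least $k/2$.

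Every $A_x$ has frequency at least $1-kq(1+\eta)\ge1/4$ in every $\mathcal D_y$. For distinct $x,y\in\mathcal C$,
$$\frac{f_{\mathcal D_y}(A_x)}{f_{\mathcal D_x}(A_x)}\ge(1+q\eta)^{\lceil k/2\rceil}\ge1+\frac\eta4 .$$
The two frequencies differ by at least $\eta/16>\varepsilon$, so a correct output identifies the word.

The transaction distributions of $\mathcal D_x$ and $\mathcal D_y$ differ in at most $2k$ coordinates. Bounding the Kullback–Leibler divergence of each by its $\chi^2$ divergence, the total is at most
$$2k\,\frac{(q\eta)^2}{q/4}=4\eta^2\le1600\varepsilon^2=:D .$$

Let $\bar n$ be the largest expected sample size over $x\in\mathcal C$, which we may assume finite. By Markov's inequality, the algorithm truncated at $8\bar n$ draws identifies $x$ with probability at least $3/4$. Fano's inequality gives $8\bar nD+\ln2\ge\frac34\ln|\mathcal C|$, and hence $\bar nD=\Omega(k\ln B)$. If $\sigma\ell\le128$, then $k\ge\ell/512$. Otherwise $k\ge1/(4\sigma)$ and $B\ge1+\sigma\ell$. In both cases $k\ln B=\Omega(\sigma^{-1}\ln(1+\sigma\ell))$.

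Finally, the algorithm distinguishes two words of $\mathcal C$ with both errors at most $\delta$. Wald's identity and the data processing inequality give
$$\bar nD\ge(1-2\delta)\ln\frac{1-\delta}\delta=\Omega(\ln(2/\delta)).\qquad\square$$

For fixed $\sigma$, Thms. 3 and 5 show that the optimal sample size is $\Theta((\ln\ell+\ln(1/\delta))/\varepsilon^2)$.

If $\varepsilon\ell\ln(2\ell/\varepsilon)\le1$, the two theorems match in $\sigma$ as well, up to absolute constants. When $\sigma\ell\ge1$, the second term of (5) is at most $1/(\sigma\varepsilon^2)$ and is absorbed by the first. When $\sigma\ell<1$, we have $\sigma^{-1}\ln(1+\sigma\ell)\ge\ell\ln2$, and the bound of Thm. 3 for arbitrary datasets suffices.

### 5.3 Arbitrary samples

We finally show that no polynomial-time bound is close to $\mathcal R_{\mathcal S}$ on all samples. We use the following result [5]: unless $\mathsf{NP}=\mathsf{ZPP}$, for no $c>0$ can the size of a maximum induced matching in a bipartite graph on $t$ vertices be approximated within $t^{1-c}$ in polynomial time.

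**Theorem 6.** *Let $c>0$. Unless $\mathsf{NP}=\mathsf{ZPP}$, no polynomial-time algorithm outputs, for every sample, a number $U$ with $\mathcal R_{\mathcal S}\le U\le(n+|\mathcal I|)^{1/2-c}\,\mathcal R_{\mathcal S}$.*

*Proof.* Take a bipartite graph on $t$ vertices whose maximum induced matching has size $\nu\ge1$. The items are the right vertices and one dummy item. Each left vertex gives a transaction, consisting of the dummy and the right vertices not adjacent to it.

Given the signs, let $A$ consist of the dummy and the partners of the matched left vertices with negative sign. Among the matched left vertices, exactly those with positive sign contain $A$. The other signs are independent of $A$. Hence $n\mathcal R_{\mathcal S}\ge\nu/2$.

Conversely, in a set of transactions shattered by itemsets, each member lacks an item that all the others contain. These pairs form an induced matching, so the VC-dimension is at most $\nu$. The lemmas of Sauer and Massart (see [2]) give $n\mathcal R_{\mathcal S}\le\sqrt{2n\nu\ln(n+1)}$.

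Let $E=2(t+1)^{2-2c}\ln(t+1)$ and $\hat\nu=\max\{1,(nU)^2/E\}$. Then $\hat\nu\le\nu$ and $\hat\nu\ge nU/\sqrt E\ge\nu/(2\sqrt E)$. So $\hat\nu$ approximates $\nu$ within $t^{1-c/2}$ for large $t$. □

## 6. CONCLUSIONS

We strengthened the stopping condition of Riondato and Upfal with a certificate that long itemsets are rare. The new condition keeps their guarantee on all datasets and still avoids mining. On dense porous datasets it lowers the sample size from linear to logarithmic in the transaction length, which is optimal.

Two questions remain. First, our test runs in polynomial time but is more expensive than theirs. We have neither optimized its constants nor evaluated it experimentally, and a faster way to build the certificate would be valuable. Second, when $\sigma$ is small and $\varepsilon$ is not, the second term of (5) can exceed the lower bound. Low-degree evidence for a related gap in biclique refutation appears in [3]. We do not know whether every polynomial-time stopping condition must pay this term.

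## 7. REFERENCES

[1] R. Agrawal, T. Imieliński, and A. Swami. Mining association rules between sets of items in large databases. SIGMOD'93.

[2] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probab. Stat.*, 9:323–375, 2005.

[3] R.-D. Buhai, P. K. Kothari, and D. Steurer. Algorithms approaching the threshold for semi-random planted clique. STOC'23. arXiv:2212.05619.

[4] V. T. Chakaravarthy, V. Pandit, and Y. Sabharwal. Analysis of sampling techniques for association rule mining. ICDT'09.

[5] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Graph products revisited: tight approximation hardness of induced matching, poset dimension and more. SODA'13.

[6] A. d'Aspremont, L. El Ghaoui, M. I. Jordan, and G. R. G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 49(3), 2007.

[7] U. Feige and R. Krauthgamer. Finding and certifying a large hidden clique in a semirandom graph. *Random Struct. Algorithms*, 16(2), 2000.

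[8] F. Geerts, B. Goethals, and T. Mielikäinen. Tiling databases. Discovery Science, 2004.

[9] A. Gollakota, A. R. Klivans, and P. K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC'23. arXiv:2211.13312.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] S. Ji and K. Wan. An asymptotically tighter bound on sampling for frequent itemsets mining. arXiv:1703.08273, 2017.

[12] T. L. Lai and H. Robbins. Maximally dependent random variables. *Proc. Natl. Acad. Sci. USA*, 73(2), 1976.

[13] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*, 25(1), 1979.

[14] L. Pellegrina, C. Cousins, F. Vandin, and M. Riondato. MCRapper: Monte-Carlo Rademacher averages for poset families and approximate pattern mining. KDD'20. arXiv:2006.09085.

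[15] A. Pietracaprina, M. Riondato, E. Upfal, and F. Vandin. Mining top-$K$ frequent itemsets through progressive sampling. *Data Min. Knowl. Disc.*, 21(2), 2010.

[16] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.*, 37(2), 1988.

[17] M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. *ACM Trans. Knowl. Disc. Data*, 8, 2014.

[18] M. Riondato and E. Upfal. Mining frequent itemsets through progressive sampling with Rademacher averages. KDD'15.

[19] R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. STOC'23. arXiv:2204.07196.

[20] M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.*, 33(1), 1986.

[21] D. Santoro, A. Tonon, and F. Vandin. Mining sequential patterns with VC-dimension and Rademacher complexity. *Algorithms*, 13(5), 2020.

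[22] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3), 2004.

[23] H. Toivonen. Sampling large databases for association rules. VLDB'96.

[24] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.
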